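# Local Stability of a Tethered UAV: a Sign Test for Neglecting the Cable Mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers for tethered UAVs are usually designed as if the cable were massless. This paper asks whether they remain stabilizing on the nonlinear model of a heavy, inextensible, undamped cable of fixed length. For a smooth, mirror-symmetric onboard controller that exponentially stabilizes the massless model, the answer depends on three explicit numbers. If all are positive, then for every sufficiently light cable, small smooth disturbances produce global motions that remain taut and decay faster than any power of time. If one is negative, the equilibrium is unstable for every sufficiently light cable. The thrust-vectoring law of Nicotra, Naldi and Garone fails this test at inclined setpoints, and is repaired there by a term that vanishes identically on the massless model. The proof rests on a linearization principle for the cable equations. For cables of arbitrary mass, an explicit controller with a Reference Governor is shown to steer the UAV between any two equilibria at which the cable rises from its anchor.

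## 1 INTRODUCTION

A tether gives an Unmanned Aerial Vehicle (UAV) a power supply and a force to pull against. Most control designs treat the taut tether as a massless rigid link [1]–[3]. In particular, Nicotra, Naldi and Garone [1] stabilize a planar tethered UAV by thrust vectoring and keep the tension positive with a Reference Governor (RG). At the end of their Section 3.1, they remark that the approach should extend to a cable with mass after minor modifications. Whether a massless design can be trusted on a light cable is a basic question for all of these controllers.

Existing models with cable mass do not settle it. Quasi-static catenaries [4] omit the cable vibrations. Chains of finitely many links have been stabilized in the vertical position by feedback of the link states [5], [6], and the simulations in [6] show a rigid-link controller exciting lateral vibrations. Predictive control has been applied to reduced continuum models [7]. The theory of heavy chains on trolleys [8]–[10] concerns the linearized equation. For the nonlinear inextensible string, the results on smooth solutions in [11]–[13] are local in time.

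The main contribution of this paper is a sign test that decides the question for mirror-symmetric onboard controllers, except when one of its indices vanishes (Theorem 9). The cable has fixed length and no damping, and stability is local. The test involves only the massless setpoint and the Jacobians of the controller. Its source is the following effect: however light the cable, its odd in-plane modes move the UAV in a direction that is *not* orthogonal to the tether. As a result, the law of [1] is unstable at inclined setpoints for every sufficiently small positive cable mass. Two controllers that coincide on the massless model can even have opposite stability properties (Corollary 10).

The second contribution is a version of Lyapunov's indirect method for the nonlinear cable, valid for any cable mass (Theorem 8). It requires the characteristic roots to approach the imaginary axis at most polynomially fast. To the best of the author's knowledge, it is the first result giving global smooth solutions and asymptotic stability for a nonlinear inextensible cable under finite-dimensional feedback. The third contribution is a controller that solves the fixed-length version of the constrained problem of [1] in three dimensions, for any cable mass and without sensors on the cable (Section 8).

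Several ideas come from earlier work. The special role of the symmetric modes of a sagged cable is classical [14], [15], as is the destabilization of neglected modes by feedback [16]. Solutions are constructed as limits of chains, following Preston [11]. The combination of energy estimates with decay estimates that lose derivatives is in the spirit of [17], and the instability argument is in the spirit of [18]. The controller of Section 8 is a positive position feedback [19], and its waypoint strategy is that of [1].

## 2 PRELIMINARIES

The motion takes place in $\mathbb R^N$, $N\in\{2,3\}$, and $e_z$ is the upward unit vector. For functions of $s\in[0,L]$, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the $L^2$ product and norm, and let $\|\cdot\|_\infty$ denote the supremum norm. A prime is an $s$-derivative, and the subscripts $0$ and $L$ denote end values. The $i$-th time derivative of $y$ is $y^{(i)}$. A bar denotes an equilibrium value, and $\tilde y=y-\bar y$. Finally, $\langle t\rangle=1+|t|$, and $C,c$ are positive constants that may change from line to line.

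## 3 PROBLEM STATEMENT

### 3.1 System Modeling

**Assumption 1.** The cable is inextensible and perfectly flexible, with fixed length $L$ and mass $\rho>0$ per unit length. It joins the origin to the center of mass of the UAV. There is no drag or internal damping.

Let $x(s,t)$ be the position of the cable, $\tau=x_s$ its unit tangent, $T$ its tension, and $n=T\tau$ the contact force. The UAV has mass $m$, position $p=x(L,t)$, velocity $v=\dot p$ and thrust vector $F$. The equations of motion are

$$
\begin{aligned}
&\rho x_{tt}=n_s-\rho g e_z+d_c,\qquad |x_s|=1,\qquad x(0,t)=0,\\
&m\dot v=F-n(L,t)-mge_z+d_v .
\end{aligned}\tag{1}
$$

The attitude, the angular velocity and the controller states form a finite-dimensional vector $\xi$. In closed loop,

$$
\dot\xi=f(\xi,p,v)+d_\xi,\qquad F=h(\xi,p,v).\tag{2}
$$

**Assumption 2.** The maps $f,h$ are $C^\infty$ near the equilibrium, and $h=u_1(\xi,p,v)\,e(\xi)$, where $u_1$ is the thrust modulus and $e$ is the unit thrust axis.

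A *solution* is a $C^\infty$ map $t\mapsto(n(\cdot,t),\xi(t))$, with $n(\cdot,t)\in C^1[0,L]$ nowhere zero, such that (1)–(2) hold with $T=|n|$ and $x=\int_0^s n/|n|$. Solutions are therefore taut at every point. The *massless model* is obtained for $\rho=0$ and $d_c=0$. In it the cable is straight and $|p|=L$, as in [1] with the winch locked.

### 3.2 Control Objectives

A *disturbance* $d=(d_c,d_v,d_\xi)$ is a $C^\infty$ function of time, supported in $[0,1]$, with $d_c(\cdot,t)\in C[0,L]$. Its *response* is the solution that equals the equilibrium for $t\le0$. Define

$$
\delta_k(t)=\max_{i\le k}\|d^{(i)}\|_\infty,\qquad [d]_k=\sup_t\delta_k(t),\qquad
\mathcal N_k(t)=\max_{i\le k}\big(\|\tilde n^{(i)}\|_\infty+|\tilde\xi^{(i)}|\big).
$$

Since $x_s=n/|n|$, the quantities $\mathcal N_k$ also control the shape and velocity of the cable.

**Definition 3.** An equilibrium is *stable* if there exist $k_*,\delta_*,C$ such that, whenever $[d]_{k_*}\le\delta_*$, the response exists for all time, is unique, and satisfies

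$$
\sup_t\mathcal N_5(t)\le C[d]_{k_*},\qquad \lim_{t\to\infty}t^j\mathcal N_k(t)=0\quad\text{for all }j,k.
$$

It is *unstable* if there exist a disturbance $d$ and $\eta>0$ such that, for all sufficiently small $\varepsilon>0$, the response to $\varepsilon d$ reaches $\mathcal N_0\ge\eta$ in finite time.

**Remark 4.** This covers smooth initial conditions. Suppose that a Taylor series for $(\tilde n,\tilde\xi)$ at $t=1$ satisfies the undisturbed equations to all orders, and that its coefficients of order at most $k_*+2$ are small in $C^1$. Borel's lemma realizes it by a small smooth curve that vanishes for $t\le0$. The residual of this curve in (1)–(2), extended by zero for $t\ge1$, is a small disturbance whose response has the given initial data.

**Problem 5.** Determine which controllers that stabilize the massless model remain stabilizing for small $\rho>0$. For arbitrary $\rho$, steer the UAV between given equilibria while keeping the cable taut.

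## 4 ATTAINABLE SETPOINTS

This section parametrizes the equilibria by the force $a=\bar n(0)$ at the anchor. At rest, (1) gives the catenary

$$
\bar n(s)=a+\rho gs\,e_z,\qquad \bar p=\int_0^L\frac{\bar n}{|\bar n|}\,ds,\qquad \bar F=a+(m+\rho L)ge_z.\tag{3}
$$

For a margin $\epsilon\ge0$, the attainable set is the half-space $\mathcal S_\epsilon=\{a:\ a\cdot e_z>\epsilon\}$. All equilibria below belong to $\mathcal S_0$. The constraint $n\cdot e_z>\epsilon$ implies that $T>\epsilon$ and that the cable rises monotonically, so that it touches neither the ground nor itself.

An equilibrium is *vertical* if $a$ is parallel to $e_z$, and *inclined* otherwise. Let $\Pi$ be a vertical plane containing the cable, with unit normal $b$ if $N=3$. Let $\nu(s)$ be the unit normal to the cable within $\Pi$, with $\nu\cdot e_z\ge0$. Then

$$
\bar\tau'=\rho\beta\nu,\qquad \nu'=-\rho\beta\bar\tau,\qquad \beta=g\,\nu\cdot e_z/\bar T .
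$$

All $s$-derivatives of $\bar T$ and $\beta$ are $O(\rho)$.

## 5 CABLE MODES

This section determines which vibrations of the cable the controller damps. With $B=(I-\bar\tau\bar\tau^{\mathsf T})/\bar T$, the error $z=(\tilde x,\tilde n,\tilde\xi)$ satisfies $\tilde x(0,t)=0$ and

$$
\begin{aligned}
\tilde x_s&=B\tilde n+q_1, & m\dot v+\tilde n_L&=h_\xi\tilde\xi+h_p\tilde p+h_vv+q_3,\\
\rho\tilde x_{tt}&=\tilde n_s+q_2, & \dot{\tilde\xi}&=f_\xi\tilde\xi+f_p\tilde p+f_vv+q_4 .
\end{aligned}\tag{4}
$$

Here $q=(0,d_c,d_v,d_\xi)+q_{\rm nl}$, and $q_{\rm nl}$ vanishes to second order in $(\tilde n,\tilde\xi,\tilde p,v)$.

A *root* is a $\lambda\in\mathbb C$ for which (4) with $q=0$ has a nonzero solution $e^{\lambda t}(X,Y,\Xi)$. Such a solution obeys

$$
X'=BY,\qquad Y'=\rho\lambda^2X,\qquad X_0=0.\tag{5}
$$

The two right-hand equations of (4) then become a square system $\mathcal M(\lambda)(Y_0,\Xi)=0$. The matrix $\mathcal M$ is entire in $\lambda$ and continuous in the parameters, including at $\rho=0$.

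The controller acts on the cable through its impedance

$$
Z(\lambda)=-\frac{h_p+\lambda h_v+h_\xi(\lambda I-f_\xi)^{-1}(f_p+\lambda f_v)}{\lambda}=Z_0+\frac{Z_1}{\lambda}+\frac{Z_2}{\lambda^2}+\cdots,\tag{6}
$$

where the expansion is at infinity. Outside the spectrum of $f_\xi$, eliminating $\Xi$ gives

$$
Y_L+(m\lambda^2+\lambda Z)X_L=0.\tag{7}
$$

Integrating $(X^*Y)'$ and using (7) yields

$$
\lambda^2\mathcal K+\mathcal P+\lambda X_L^*ZX_L=0,\qquad \mathcal K=\rho\|X\|^2+m|X_L|^2,\quad \mathcal P=\int_0^LY^*BY\,ds.\tag{8}
$$

**Assumption 6.** If $N=3$, the closed loop and its equilibrium are invariant under reflection in $\Pi$. In particular, $Z(\lambda)$ preserves both $\Pi$ and the direction $b$.

Let $\phi(s)=\int_0^s\bar T^{-1/2}$, and let $\psi\ge1$ solve $\psi''=\rho^2\beta^2\psi$ with $\psi_0=1$, $\psi'_0=0$. Define the three directions

$$
w_b=b,\qquad w_\pm=\nu_L+m\,\frac{\pm\beta_0(\bar T_0/\bar T_L)^{1/4}-\beta_L\psi_L}{\psi_L+m\rho\int_0^L\beta^2\psi\,ds}\;\bar\tau_L .\tag{9}
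$$

For $\rho=0$ and elevation angle $\bar\alpha\in(0,\pi/2]$, these reduce to

$$
w_+=\nu,\qquad w_-=\nu-\frac{2mg\cos\bar\alpha}{\bar T}\,\bar\tau.\tag{10}
$$

The *indices* of the closed loop are

$$
\gamma_b=-b^{\mathsf T}Z_2b,\qquad
\gamma_\pm=\begin{cases}-(\bar e\cdot w_\pm)(\partial_vu_1\cdot w_\pm)&\text{if the equilibrium is inclined},\\ -\nu^{\mathsf T}Z_2\nu&\text{if it is vertical}.\end{cases}\tag{11}
$$

For $N=2$, the index $\gamma_b$ is omitted.

**Proposition 7.** *Under Assumptions 1, 2 and 6, there exists $R$ such that every root with $|\lambda|\ge R$ has the form $\lambda=i\pi j/(\sqrt\rho\,\phi_L)+O(1/|\lambda|)$ for an integer $j\ne0$. It belongs to one of three families: in-plane with $j$ even $(+)$, in-plane with $j$ odd $(-)$, or, if $N=3$, lateral $(b)$. Each family is infinite. For a root in family $\bullet$, with $\omega=\operatorname{Im}\lambda$,*

$$
\operatorname{Re}\lambda=-\frac{\sqrt{\bar T_L}}{m^2\phi_L|\lambda|^2}\operatorname{Re}\big(w^*Z(i\omega)w\big)\quad\text{for some } w=w_\bullet+O(1/|\lambda|),\tag{12}
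$$

*and*

$$
\operatorname{Re}\lambda=-\frac{\sqrt{\bar T_L}}{m^2\phi_L}\;\frac{\gamma_\bullet+O(1/|\lambda|)}{|\lambda|^{r}} .\tag{13}
$$

*Here $r=2$ for the in-plane families of an inclined equilibrium, and $r=4$ otherwise. The radius $R$ and the error terms are uniform when $\rho$, $a$, $1/(a\cdot e_z)$ and the Jacobians of $f,h$ are bounded. In particular, they are uniform as $\rho\to0$.*

**Proof.** See Appendix A. □

The tangential term in (10) survives as $\rho\to0$. An odd mode trades sag for chord length, and so moves the UAV along the tether by $O(\rho)$ times the mode amplitude. The transverse motion of the UAV in that mode is of the same order.

## 6 NONLINEAR STABILITY

The roots accumulate at the imaginary axis, so no controller of the form (2) gives the linearized system a uniform exponential decay rate. Moreover, the nonlinear terms in (4) are of the same differential order as the linear ones. The following theorem shows that the roots nevertheless govern the nonlinear motion. It requires neither symmetry nor a small cable mass.

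**Theorem 8.** *Let Assumptions 1 and 2 hold at an equilibrium in $\mathcal S_0$.*

1. *The equilibrium is stable if there exist $c,r>0$ such that every root satisfies*
$$
\operatorname{Re}\lambda\le-c\,\langle\operatorname{Im}\lambda\rangle^{-r}.\tag{14}
$$
*For fixed $\rho$, the constants of Definition 3 are uniform over any compact family of equilibria and closed loops (in the $C^\infty$ topology) that satisfies (14) with the same $c,r$.*
2. *The equilibrium is unstable if some root has positive real part.*

**Proof.** See Appendices B and C. □

## 7 THE MASSLESS APPROXIMATION

This section answers the first part of Problem 5. Call the massless closed loop *Hurwitz* if its linearization is. For $\rho=0$, equation (5) gives $X_L=LBY$ with $Y$ constant, so the roots are exactly the eigenvalues of this linearization.

The Jacobian of the equilibrium equations with respect to $(a,\xi)$ is $\mathcal M(0)$, up to signs. By the implicit function theorem, a Hurwitz massless equilibrium therefore continues to a unique nearby equilibrium for small $\rho$. This branch inherits Assumption 6 by uniqueness.

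**Theorem 9.** *Consider closed loops and equilibria in $\mathcal S_0$ that satisfy Assumptions 2 and 6, with $a$ and the Jacobians of $f,h$ continuous in $\rho\in[0,\rho_1]$. Let Assumption 1 hold for $\rho>0$. Suppose that the equilibrium is either inclined at $\rho=0$ or vertical for all $\rho$, and that the massless closed loop is Hurwitz. Compute the indices (11) at $\rho=0$.*

1. *If all indices are positive, the equilibrium is stable for all sufficiently small $\rho>0$.*
2. *If one index is negative, the equilibrium is unstable for all sufficiently small $\rho>0$.*

**Proof.** The indices are continuous in $\rho$, so nonzero indices keep their signs for small $\rho$.

If one is negative, (13) gives infinitely many roots with positive real part, and Theorem 8 implies instability.

If all are positive, (13) gives (14) for the roots with $|\lambda|\ge R$, where $R$ does not depend on $\rho$. On the compact set $\{|\lambda|\le R,\ \operatorname{Re}\lambda\ge0\}$, the function $\det\mathcal M$ has no zero for $\rho=0$, and hence none for small $\rho$. The disc $|\lambda|\le R$ contains finitely many roots, all in the open left half-plane. Thus (14) holds for all roots, and Theorem 8 implies stability. □

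### 7.1 Thrust Vectoring

Consider the planar case, and let $\alpha$ be the elevation angle of $p$. For a setpoint $\bar\alpha$ and a design tension $T_d>0$, let $u_1=(u_T^2+u_\alpha^2)^{1/2}$ with

$$
\begin{aligned}
u_T&=T_d+mg\sin\alpha-mk_r\tfrac{d}{dt}|p|,\\
u_\alpha&=mg\cos\alpha-mL\big(k_{P\alpha}(\alpha-\bar\alpha)+k_{D\alpha}\dot\alpha\big),
\end{aligned}\tag{15}
$$

where $k_{P\alpha},k_{D\alpha}>0$. An inner loop steers the thrust axis toward the vector with radial and tangential components $(u_T,u_\alpha)$. For $k_r=0$ this is the law of [1] with the winch locked. The term in $k_r$ vanishes identically on the massless model.

**Corollary 10.** *Let $\bar\alpha\in(0,\pi/2)$ and $\varkappa=2+2mg\sin\bar\alpha/T_d$. Consider (15) with any inner loop of the form (2) for which the massless closed loop is Hurwitz. For all sufficiently small $\rho>0$, the equilibrium near the setpoint is*

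- *unstable if $k_r<k_{D\alpha}/\varkappa$, and in particular for $k_r=0$;*
- *stable if $k_r>k_{D\alpha}/\varkappa$, and in particular for $k_r\ge k_{D\alpha}/2$.*

**Proof.** At $\rho=0$ one has $\bar T=T_d$, $\bar u_\alpha=mg\cos\bar\alpha$, $\varkappa=2\bar u_T/T_d$, and

$$
\bar e=\frac{\bar u_T\bar\tau+\bar u_\alpha\nu}{\bar u_1},\qquad
\partial_vu_1=-\frac{m}{\bar u_1}\big(k_r\bar u_T\bar\tau+k_{D\alpha}\bar u_\alpha\nu\big).
$$

Substituting in (10)–(11) gives

$$
\gamma_+=\frac{m\bar u_\alpha^2}{\bar u_1^2}\,k_{D\alpha},\qquad
\gamma_-=\frac{m\bar u_\alpha^2}{\bar u_1^2}\,(\varkappa-1)(\varkappa k_r-k_{D\alpha}).
$$

Since $\varkappa>2$, the claim follows from Theorem 9. □

The case $\bar\alpha\in(\pi/2,\pi)$ follows by reflection.

**Remark 11.** The same computation gives $\gamma_+\gamma_-<0$ whenever $\partial_vu_1$ is nonzero and orthogonal to an inclined cable. The instability therefore cannot be removed by increasing the inner loop gain. Its growth rates tend to zero with $\rho$, so drag or internal damping may mask it in practice.

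The vertical setpoint fails for a different reason. With the inner loop $\ddot\theta=-k_{P\theta}(\theta-\theta_C)-k_{D\theta}\dot\theta$ analysed in [1], one finds $\nu^{\mathsf T}Z\nu=mk_{D\alpha}k_{P\theta}\lambda^{-2}+O(\lambda^{-3})$. Hence $\gamma_\pm<0$. By Proposition 7 and Theorem 8, that setpoint is unstable for every $0<\rho<T_d/(gL)$.

### 7.2 Repair of a General Design

Suppose that the thrust modulus, the angular acceleration and the controller dynamics are smooth functions of $(\xi,p,v)$. Modify the controller in two steps:

1. Replace $v$ in these functions by a filtered velocity $v_f$, where $\varepsilon_1\dot v_f=v-v_f$.
2. Add $-\varepsilon_2\,e\cdot v$ to the thrust modulus and $\varepsilon_2\,e\times v$ to the angular acceleration, expressed in the inertial frame.

**Corollary 12.** *Let the original controller satisfy the hypotheses of Theorem 9, with arbitrary indices. Choose $\varepsilon_1>0$ sufficiently small, and then $\varepsilon_2\ne0$ sufficiently small. For all sufficiently small $\rho>0$, the modified closed loop is stable if $\varepsilon_2>0$ and unstable if $\varepsilon_2<0$.*

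**Proof.** The modification preserves the equilibria and the symmetry. The massless closed loop remains Hurwitz, by singular perturbation in $\varepsilon_1$ and continuity in $\varepsilon_2$.

At an inclined setpoint, $\gamma_\pm=\varepsilon_2(\bar e\cdot w_\pm)^2$. By (10), $\bar e\cdot w_+=mg\cos\bar\alpha/\bar u_1$ and $\bar e\cdot w_-=(1-\varkappa)\,\bar e\cdot w_+$, and both are nonzero.

The only direct dependence of $\ddot e$ on $v$ is now $\varepsilon_2(v-(e\cdot v)e)$. Therefore $b^{\mathsf T}Zb=-\varepsilon_2\bar u_1\lambda^{-2}+O(\lambda^{-3})$ and $\gamma_b=\varepsilon_2\bar u_1$. At a vertical setpoint, the same value is obtained for $\gamma_\pm$. Theorem 9 concludes the proof. □

## 8 HEAVY CABLES AND REFERENCE GOVERNOR

This section answers the second part of Problem 5. Let $\Omega$ be the angular velocity of the UAV in the inertial frame. Then

$$
\ddot F=\ddot u_1e+2\dot u_1\dot e+u_1(\dot\Omega\times e+\Omega\times\dot e).
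$$

While $u_1>0$, any $\ddot F$ can thus be imposed through $\ddot u_1$ and the torque. The yaw motion does not affect $F$ and is left to a separate loop. With $\xi=(F,\dot F)$, impose

$$
\ddot F+k_D\dot F+k_P(F-k_Fp-F_r)=0,\qquad F_r=\bar F-k_F\bar p,\tag{16}
$$

where $\bar F,\bar p$ are given by (3). Note that the position feedback is positive. The restoring force is supplied by the tether.

**Proposition 13.** *Let $\rho,\epsilon,k_P,k_D>0$ and $0<k_F\le\epsilon/L$. Under Assumption 1 and the law (16), every setpoint in $\mathcal S_\epsilon$ is stable, uniformly on compact subsets of $\mathcal S_\epsilon$.*

**Proof.** Let $\chi=\lambda^2+k_D\lambda+k_P$, so that $\lambda Z=-(k_Fk_P/\chi)I$. For a root with $\operatorname{Re}\lambda\ge0$, identity (8) reads

$$
\lambda^2\mathcal K+\big(\mathcal P-k_F|X_L|^2\big)+k_F\lambda\,\frac{\lambda+k_D}{\chi}\,|X_L|^2=0.
$$

The Cauchy–Schwarz inequality gives $|X_L|^2\le\mathcal P\int\bar T^{-1}\le\mathcal PL/(a\cdot e_z)$. The bracket is therefore nonnegative, and it is positive if $X_L\ne0$. For $\lambda=0$ this forces $X_L=0$.

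For $\lambda\ne0$, divide by $\lambda$ and take real parts. The factor $(\lambda+k_D)/\chi=(\lambda+k_P/(\lambda+k_D))^{-1}$ has positive real part, so again $X_L=0$. In both cases $\Xi=0$ and $Y_L=0$, and the mode vanishes by (5). Hence there is no root in the closed right half-plane.

Since $\operatorname{Re}Z(i\omega)=k_Fk_Pk_D|\chi(i\omega)|^{-2}I$, formula (12) gives (14) with $r=6$ for the large roots, uniformly on compact sets of setpoints. The bounded roots have a uniform margin by compactness. Theorem 8 now applies. □

**Proposition 14.** *Under the hypotheses of Proposition 13, let the system be at rest at $a^{\rm in}\in\mathcal S_\epsilon$, and let $a^{\rm fin}\in\mathcal S_\epsilon$. There exists a smooth reference $F_r(t)$, passing through finitely many waypoints, such that the solution exists for all time, converges to the equilibrium $a^{\rm fin}$, and satisfies $u_1>0$ and $n(s,t)\cdot e_z>\epsilon$ for all $s,t$.*

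**Proof.** The segment from $a^{\rm in}$ to $a^{\rm fin}$ is a compact subset of $\mathcal S_\epsilon$. Divide it by equally spaced waypoints $a^j$, with references $F_r^j$. Suppose that the motion under the reference $F_r^j$ converges to $a^j$ with all time derivatives. Choose a large time $t_j$, and move the reference smoothly to $F_r^{j+1}$ during $[t_j+\frac12,t_j+1]$, with a fixed profile.

Let $\zeta$ be a smooth function equal to $0$ for $t\le0$ and to $1$ for $t\ge\frac14$. For $t\le t_j+\frac12$, multiply the deviation of $(n,\xi)$ from the equilibrium $a^{j+1}$ by $\zeta(t-t_j)$. The resulting curve solves the closed loop with reference $F_r^{j+1}$, up to a residual $d$. After $t_j+\frac14$, this residual is just the term $k_P(F_r(t)-F_r^{j+1})$ in (16). Extend it by that formula. It is then supported in $[t_j,t_j+1]$, and

$$
[d]_{k_*}\le C|a^{j+1}-a^j|+o(1)\qquad\text{as }t_j\to\infty .
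$$

For close waypoints and large $t_j$, Proposition 13 applies to $d$. By uniqueness, its response is the actual motion for $t\ge t_j+\frac14$. This motion converges to $a^{j+1}$ with all time derivatives, and its errors $\tilde n,\tilde F$ remain below $C[d]_{k_*}$. That bound can be made smaller than the constraint margins on the segment. Induction on $j$ completes the proof. □

## 9 CONCLUSIONS

Stability on the massless model does not determine stability on a light cable. For symmetric onboard controllers, the missing information consists of three signs, provided that none of the indices vanishes. A failing design can be repaired by a small modification. For any cable mass, positive position feedback with a Reference Governor connects all attainable setpoints while keeping the cable taut.

The stability results are local, and the density thresholds and dwell times are not given explicitly. The moving winch of [1] is not treated and remains open.

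## REFERENCES

[1] M. M. Nicotra, R. Naldi, E. Garone. Nonlinear control of a tethered UAV: the taut cable case. *Automatica* 78, 2017. arXiv:1610.00348.

[2] S. Lupashin, R. D'Andrea. Stabilization of a flying vehicle on a taut tether using inertial sensing. *IROS*, 2013.

[3] M. Tognon, A. Franchi. Dynamics, control, and estimation for aerial robots tethered by cables or bars. *IEEE Trans. Robotics* 33, 2017.

[4] S. O. Folorunsho, M. Ni, W. R. Norris. Nonlinear control and stability analysis of a unified tethered UAV-winder system. arXiv:2412.09502.

[5] F. A. Goodarzi, D. Lee, T. Lee. Geometric control of a quadrotor UAV transporting a payload connected via flexible cable. arXiv:1407.8164.

[6] T. Lee. Geometric controls for a tethered quadrotor UAV. arXiv:1509.02570.

[7] A. Rapuano, Y. Shen, F. Califano, C. Gabellieri, A. Franchi. Nonlinear predictive control of the continuum and hybrid dynamics of a suspended deformable cable for aerial pick and place. arXiv:2602.17199.

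[8] N. Petit, P. Rouchon. Flatness of heavy chain systems. *SIAM J. Control Optim.* 40, 2001.

[9] D. Stürzer, A. Arnold, A. Kugi. Closed-loop stability analysis of a gantry crane with heavy chain and payload. *Int. J. Control* 91, 2018.

[10] M. Krstic. The heavy chain PDE: rapid stabilization by backstepping. arXiv:2609.14947.

[11] S. C. Preston. The motion of whips and chains. *J. Differential Equations* 251, 2011.

[12] T. Iguchi, M. Takayama. Well-posedness of the initial boundary value problem for the motion of an inextensible hanging string. arXiv:2502.16904.

[13] T. Iguchi, M. Takayama. Non-stationary motion of an inextensible closed string. arXiv:2611.20814.

[14] H. M. Irvine, T. K. Caughey. The linear theory of free vibrations of a suspended cable. *Proc. R. Soc. Lond. A* 341, 1974.

[15] P. Warnitchai, Y. Fujino, T. Susumpow. A non-linear dynamic model for cables and its application to a cable-structure system. *J. Sound Vib.* 187, 1995.

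[16] M. J. Balas. Feedback control of flexible systems. *IEEE Trans. Automatic Control* 23, 1978.

[17] S. Klainerman, G. Ponce. Global, small amplitude solutions to nonlinear evolution equations. *Comm. Pure Appl. Math.* 36, 1983.

[18] E. Grenier. On the nonlinear instability of Euler and Prandtl equations. *Comm. Pure Appl. Math.* 53, 2000.

[19] J. L. Fanson, T. K. Caughey. Positive position feedback control for large space structures. *AIAA J.* 28, 1990.

## APPENDIX A. Proof of Proposition 7

A large root has $\mathcal K>0$, since $X\equiv0$ would force $Y\equiv0$ and $\Xi=0$. Dividing (8) by $\lambda$ and taking real parts gives $|\operatorname{Re}\lambda|\le|Z(\lambda)|/m$. It therefore suffices to consider $|\lambda|\ge R$ in a fixed vertical strip. Set $\mu=\sqrt\rho\lambda$ and $\eta=\rho/|\mu|=\sqrt\rho/|\lambda|$. Steps 1 and 2 do not use Assumption 6.

**1. Solutions of (5).** Write the in-plane components as $Y=S\bar\tau+W\nu$ and $\lambda^2X=(Q+\beta W)\bar\tau+(V/\rho)\nu$. Then

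$$
\begin{aligned}
S'&=\rho Q+2\rho\beta W, & W'&=V-\rho\beta S,\\
Q'&=\rho\beta^2S-\beta'W, & V'&=\mu^2W/\bar T-\rho^2\beta(Q+\beta W),
\end{aligned}
$$

with $V_0=0$ and $Q_0=-\beta_0W_0$. The lateral component obeys the $(W,V)$ equations with $\beta$ replaced by zero.

Let $U_\pm=\bar T^{-1/4}W\pm\bar T^{1/4}V/\mu$ and $U=(U_+,U_-,S,Q)$. The system becomes

$$
U'=\big(\mu\Lambda_0+\rho\Lambda_1+\rho\Lambda_2+O(\eta)\big)U,\qquad \Lambda_0=\bar T^{-1/2}\operatorname{diag}(1,-1,0,0).
$$

Here $\Lambda_1$ acts only on $(S,Q)$, by $(S,Q)\mapsto(Q,\beta^2S)$. The matrix $\Lambda_2$ is bounded in $C^1$ and has zero diagonal blocks for the partition $1+1+2$.

Choose $\Lambda_3$, bounded in $C^1$, with $[\Lambda_0,\Lambda_3]=-\Lambda_2$. The substitution $U=(I+(\rho/\mu)\Lambda_3)\hat U$ removes $\rho\Lambda_2$ at the cost of another $O(\eta)$ term. Since $\operatorname{Re}\mu$ is bounded, the propagator of $\mu\Lambda_0+\rho\Lambda_1$ is bounded in both directions. By Gronwall's inequality, it differs from the true propagator by $O(\eta)$. For bounded $Y_0$, this gives

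$$
\begin{aligned}
W&=W_0(\bar T/\bar T_0)^{1/4}\cosh\mu\phi+O(\eta),\\
V/\mu&=W_0(\bar T\bar T_0)^{-1/4}\sinh\mu\phi+O(\eta),\\
\psi_LQ_L-\psi_L'S_L/\rho&=-\beta_0W_0+O(\eta),\\
(S_L,Q_L)&=(\psi_L,\psi_L'/\rho)S_0+O(|W_0|+\eta).
\end{aligned}\tag{A.1}
$$

The third line is the conserved Wronskian of the $(S,Q)$ block. Note that $\psi'_L/\rho=\rho\int\beta^2\psi$ is nonnegative and bounded.

**2. The determinant.** Write (7) as $\lambda^2X_L+(mI+Z/\lambda)^{-1}Y_L=0$, and multiply its transverse components by $\rho/\mu$. The equations take the form

$$
Q_L+\beta_LW_L+S_L/m=O(1/|\lambda|),\qquad V_L/\mu=O(\eta),\tag{A.2}
$$

with a lateral equation like the second. By (A.1), this linear system in $Y_0$ has bounded entries and is triangular up to $O(1/|\lambda|)$. Its determinant is holomorphic and satisfies

$$
\Delta(\lambda)=c_0\sinh^{N-1}(\mu\phi_L)+O(1/|\lambda|),\qquad c_0>0.\tag{A.3}
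$$

Fix $\rho$, and consider discs of a small fixed radius around the points $i\pi j/(\sqrt\rho\phi_L)$. By Rouché's theorem, each disc with $|j|$ large contains exactly $N-1$ zeros. Outside these discs, $|\Delta|\ge c$ for large $|\lambda|$. Under Assumption 6, $\Delta$ splits into an in-plane and a lateral factor, each with one zero per disc. Hence each family is infinite.

**3. The mode shapes.** Consider an in-plane mode with $|Y_0|=1$. The first equation of (A.2) and the last line of (A.1) force $|W_0|\ge c$. The second equation of (A.2) then gives $\mu\phi_L=i\pi j+O(\eta)$. The value $j=0$ would imply $|\lambda|^2\le C$, and is excluded for large $R$.

Normalize the mode by $W_0=(-1)^j(\bar T_0/\bar T_L)^{1/4}$, so that $W_L=1+O(\eta)$. Eliminating $Q_L$ between (A.1) and (A.2) gives $Y_L=w_\pm+O(1/|\lambda|)$, with the sign $(-1)^j$. Consequently,

$$
w:=-m\lambda^2X_L=w_\pm+O(1/|\lambda|),\qquad
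\mathcal P=\int_0^L\frac{|W|^2}{\bar T}\,ds=\frac{\phi_L}{2\sqrt{\bar T_L}}+O(1/|\lambda|).
$$

The integral is evaluated by using $\phi$ as the variable. Lateral modes are treated in the same way, with $w$ parallel to $b$.

**4. The real parts.** By (8), $|\lambda|^2\mathcal K=\mathcal P+O(|\lambda|^{-3})$. Dividing (8) by $\lambda$ and taking real parts therefore gives

$$
\big(2\mathcal P+O(|\lambda|^{-3})\big)\operatorname{Re}\lambda=-\frac{\operatorname{Re}(w^*Z(\lambda)w)}{m^2|\lambda|^2}.
$$

Now $Z(\lambda)=Z(i\omega)+O(|\operatorname{Re}\lambda|/|\lambda|^2)$, and this error can be moved to the left-hand side. Absorbing a real factor $1+O(1/|\lambda|)$ into $w$ proves (12).

By Assumption 2, $Z_0=-\bar e\,(\partial_vu_1)^{\mathsf T}$, which gives (13) in the case $r=2$. For lateral modes, $b^{\mathsf T}Z_0=0$, so $\operatorname{Re}(b^{\mathsf T}Z(i\omega)b)=\gamma_b\omega^{-2}+O(\omega^{-4})$. At a vertical equilibrium, $X_L$ is horizontal, and the same argument applies with $\nu$ in place of $b$. □

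The following consequence is used in Appendix C. Let $\mathcal R(\lambda):\hat q\mapsto\hat z$ be the solution operator of the Laplace transform of (4), in supremum norms.

**Lemma 15.** *Fix $\rho>0$. Under Assumptions 1 and 2, the real parts of the roots tend to zero as $|\lambda|\to\infty$. The operator $\mathcal R$ is meromorphic, with poles only at roots. For $\operatorname{Re}\lambda\ge-1$ and $|\lambda|$ large,*

$$
\|\mathcal R(\lambda)\|\le C|\lambda|^C\big(1+\operatorname{dist}(\lambda,\text{roots})^{-2}\big).
$$

**Proof.** The first claim follows from (A.3), and the second from variation of constants and inversion of $\mathcal M$.

In a vertical strip, Step 1 bounds the propagator of (5) polynomially. In each disc of Step 2, divide $\Delta$ by its $N-1$ linear factors and apply the minimum modulus principle. This gives $|\Delta|\ge c\operatorname{dist}(\lambda,\text{roots})^{N-1}$ in the discs, and Cramer's rule proves the bound in the strip.

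For large $\operatorname{Re}\lambda$, derive (8) with sources. Its right-hand side is then at most $C\|\hat q\|_\infty(\mathcal K^{1/2}+\|Y\|_\infty)$. The equations for $Y'$ and $Y_L$ give $\|Y\|_\infty\le C(|\lambda|^2\mathcal K^{1/2}+\|\hat q\|_\infty)$. Dividing by $\lambda$ and taking real parts yields $\mathcal K^{1/2}\le C|\lambda|\,\|\hat q\|_\infty$. Polynomial bounds on $Y$, $X$ and $\Xi$ follow. □

## APPENDIX B. Energy Estimates and Existence

Let $D(s,t)=d_v+\int_s^Ld_c$, and define

$$
(Ky)(s)=\int_0^L\big(m+\rho L-\rho\max(s,s')\big)\,y(s')\,ds'.
$$

Integration in $s$ shows that (1) is equivalent to

$$
K\ddot\tau+\tilde n=\tilde F+D,\qquad n=T\tau,\qquad|\tau|=1,\qquad \tilde p=\int_0^L\tilde\tau\,ds.\tag{B.1}
$$

Introduce

$$
\mathfrak a(y,\varphi)=\rho^{-1}\langle y',\varphi'\rangle+m^{-1}y_L\cdot\varphi_L,\qquad \|y\|_+^2=\mathfrak a(y,y),\qquad\|y\|_-^2=\langle Ky,y\rangle .
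$$

Since $\mathfrak a(Ky,\varphi)=\langle y,\varphi\rangle$, the two norms are dual and $\|Ky\|_+=\|y\|_-$. Moreover,

$$
\|y\|_\infty\le C\|y\|_+,\qquad\|y\varphi\|_\pm\le C\|y\|_+\|\varphi\|_\pm .
$$

Composition with a smooth function is bounded and Lipschitz on bounded sets of $\|\cdot\|_+$.

The *$J$-link chain* is obtained from (B.1) and (2) by using step functions on $J$ equal cells. The functions $\bar n$, $D$ and the kernel of $K$ are sampled at right endpoints, and $y'$ is replaced by the $J-1$ difference quotients. All the properties just listed persist, with constants independent of $J$. Since $K$ is positive definite, the chain is a smooth constrained ODE with multipliers $T$.

Fix $\eta_0\le\frac12\min\bar T$ so small that $\mathcal N_5\le\eta_0$ keeps $(\xi,p,v)$ in a compact subset of the domain of $f,h$. Define

$$
\mathcal E_k=\delta_k+\sum_{i\le k}\big(\|\tau^{(i+1)}\|_-+\|\tilde\tau^{(i)}\|+|\tilde\xi^{(i)}|\big),\qquad \mathcal L_k=\mathcal E_{\lfloor k/2\rfloor+2}.
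$$

**Lemma 16.** *Let $k\ge5$, and consider a response on a time interval where $\mathcal N_5\le\eta_0$ and $\mathcal L_k\le M$. With $C=C(k,M)$,*

$$
\mathcal N_{i-1}\le C\mathcal E_i,\qquad \mathcal E_i\le C(\mathcal N_{i+1}+\delta_i)\qquad(1\le i\le k),\tag{B.2}
$$

$$
\mathcal E_k(t)^2\le C\Big(\mathcal E_{k-1}(t)^2+\delta_k(t)^2+\int_0^t(\mathcal L_k\mathcal E_k+\mathcal E_{k-1}+\delta_k)\,\mathcal E_k\,dt'\Big).\tag{B.3}
$$

*For the chain, the same bounds hold uniformly in $J$, with the integrand replaced by $\mathcal E_k^2$.*

**Proof.** In the Leibniz and chain rules below, every factor except the one of highest order has at most about half the derivatives, and is bounded by $C\mathcal L_k$.

**1. Lower derivatives.** One has $|\tilde p^{(i)}|+|v^{(i)}|\le C\mathcal E_i$. By (2), $|\tilde F^{(i)}|\le C\mathcal E_i$ for $i\le k$, and

$$
|\xi^{(k)}|\le C\mathcal E_{k-1},\qquad|F^{(k)}|\le C(|v^{(k)}|+\mathcal E_{k-1}).
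$$

Differentiating (B.1) gives $\|\tilde n^{(i)}\|_+\le C\mathcal E_{i+1}$ for $i<k$. Since $T=|n|$ and $\tau=n/|n|$, it follows that

$$
\|\tilde n^{(i)}\|_++\|\tilde T^{(i)}\|_++\|\tilde\tau^{(i)}\|_+\le C\mathcal E_{i+1}\qquad(i<k).\tag{B.4}
$$

This proves the first part of (B.2). The second is the chain rule for $\tau=n/|n|$.

**2. The energy.** Differentiating $|\tau|^2=1$ gives

$$
P:=\tau\cdot\tau^{(k+1)}=-\frac12\sum_{i=1}^k\binom{k+1}{i}\tau^{(i)}\cdot\tau^{(k+1-i)}.
$$

Estimate the lower factor of each product in $\|\cdot\|_+$ and the higher one in $\|\cdot\|_-$. This yields $\|P\|_-\le C\mathcal L_k\mathcal E_{k-1}$ and $\|\dot P\|_-\le C\mathcal L_k\mathcal E_k$. Set

$$
\mathcal H=\tfrac12\|\tau^{(k+1)}\|_-^2+\tfrac12\langle T\tau^{(k)},\tau^{(k)}\rangle+\langle T^{(k-1)},P\rangle .
$$

The last term is at most $C\mathcal E_k\mathcal E_{k-1}$ in modulus. Hence $\mathcal E_k^2\le C\mathcal H+C'(\mathcal E_{k-1}^2+\delta_k^2)$.

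Differentiate (B.1) $k$ times and pair it with $\tau^{(k+1)}$. The term containing $T^{(k)}$ cancels in $\dot{\mathcal H}$, leaving

$$
\begin{aligned}
\dot{\mathcal H}={}&\tfrac12\langle\dot T\tau^{(k)},\tau^{(k)}\rangle-\sum_{i=1}^{k-1}\binom ki\langle T^{(i)}\tau^{(k-i)},\tau^{(k+1)}\rangle+\langle T^{(k-1)},\dot P\rangle\\
&+\langle D^{(k)},\tau^{(k+1)}\rangle+F^{(k)}\cdot v^{(k)} .
\end{aligned}
$$

By (B.4), the first line is at most $C\mathcal L_k\mathcal E_k^2$. The second is at most $C(\delta_k\mathcal E_k+\mathcal E_{k-1}^2+|v^{(k)}|^2)$. Since $|v^{(k)}|\le C\mathcal E_k$, this proves the claim for the chain.

**3. The controller acts at lower order.** For the cable, it remains to show that

$$
|v^{(k)}|^2\le C\mathcal G,\qquad \mathcal G:=(\mathcal E_{k-1}+\mathcal L_k\mathcal E_k)\,\mathcal E_k.
$$

Write $n^{(k-1)}=S\bar\tau+W$ with $W\perp\bar\tau$. In the Leibniz expansion of $(T\tau)^{(k-1)}$, the term $T^{(k-1)}\tau$ contributes to $W$ only through $T^{(k-1)}\tilde\tau$. Thus $\|W\|\le C(\mathcal E_{k-1}+\mathcal L_k\mathcal E_k)$, while $\|W\|_+\le C\mathcal E_k$. Interpolation gives $\|W\|_\infty^2\le C\|W\|\,\|W\|_+\le C\mathcal G$.

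To bound $S$, differentiate (B.1) $k-1$ times and apply $\mathfrak a(\cdot,S\bar\tau)$:

$$
\|S\|_+^2\le\|S\bar\tau\|_+^2=\mathfrak a\big(F^{(k-1)}+D^{(k-1)}-W,\,S\bar\tau\big)-\langle\bar\tau\cdot\tau^{(k+1)},S\rangle .
$$

The identity $W'\cdot\bar\tau=-W\cdot\bar\tau'$ and one integration by parts give $|\mathfrak a(W,S\bar\tau)|\le C\|W\|_\infty\|S\|_+$. Also, $\bar\tau\cdot\tau^{(k+1)}=P-\tilde\tau\cdot\tau^{(k+1)}$ has $\|\cdot\|_-$ norm at most $C\mathcal L_k\mathcal E_k$. Hence $\|S\|_+^2\le C\mathcal G$.

The bound on $v^{(k)}$ now follows from $mv^{(k)}=F^{(k-1)}+d_v^{(k-1)}-n_L^{(k-1)}$. □

**Lemma 17.** *Every disturbance has a response on an interval $(-\infty,t_*)$ with $\mathcal N_5\le\eta_0$. Either $t_*=\infty$, or $\mathcal N_5(t)\to\eta_0$ as $t\to t_*$. Solutions are uniquely determined by $d$ and the value of $(\tau,\dot\tau,\xi)$ at one earlier time.*

**Proof.** *Existence.* Let $t_J$ be the first time at which the $J$-link response reaches $\mathcal N_5=\eta_0$. Before $t_J$, the quantity $\mathcal E_4$ is bounded, so the chain solution cannot cease to exist. For $k\ge5$ one has $\mathcal L_k\le\mathcal E_{k-1}$. Lemma 16, Gronwall's inequality and induction therefore bound every $\mathcal E_k$ on bounded parts of $[0,t_J)$, uniformly in $J$.

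Pass to a subsequence with $t_J\to t_*\in[0,\infty]$. By (B.4), each $n^{(i)}$ is uniformly Lipschitz in time, and its oscillation between $s$ and $s'$ is at most $C(|s-s'|+1/J)^{1/2}$. By the Arzelà–Ascoli argument, a further subsequence converges with all time derivatives, locally uniformly for $t<t_*$. The limit satisfies (B.1) and (2), and (B.1) shows that it is smooth with values in $C^1$. If $t_*<\infty$, the uniform Lipschitz bound gives $\mathcal N_5(t)\ge\eta_0-C(t_*-t)$.

*Uniqueness.* Let $\Delta$ denote the difference of two solutions, and the subscript $m$ their mean. Put $E^2=\|\Delta\dot\tau\|_-^2+\langle T_m\Delta\tau,\Delta\tau\rangle+|\Delta\xi|^2$. One has

$$
\Delta n=T_m\Delta\tau+\tau_m\Delta T,\qquad\tau_m\cdot\Delta\tau=0,\qquad\Delta T=n_m\cdot\Delta n/T_m .
$$

Pairing $K\Delta\ddot\tau+\Delta n=\Delta F$ with $\Delta\dot\tau$ gives

$$
\tfrac12\tfrac{d}{dt}E^2=O(E^2)+\langle\Delta n,\Gamma\Delta\tau\rangle,\qquad\Gamma=n_m\dot\tau_m^{\mathsf T}/T_m .
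$$

Substituting $\Delta n=\Delta F-K\Delta\ddot\tau$, the last term becomes $O(E^2)-\frac{d}{dt}\langle K\Delta\dot\tau,\Gamma\Delta\tau\rangle$. The differentiated pairing is at most $CE\|\Delta\tau\|_-\le CE\int E$. Thus $E^2\le C\int E^2$ on bounded intervals, and $E=0$. Equation (B.1) then gives $\Delta n=0$. □

## APPENDIX C. Proof of Theorem 8

Under the hypotheses of Lemma 16, the chain rule and (B.2) give

$$
\|q_{\rm nl}^{(i)}\|_\infty\le C\mathcal L_k\mathcal E_k\qquad(i<k).\tag{C.1}
$$

### C.1 Stability

**1. Linear decay with loss of derivatives.** By (14) and Lemma 15, $\mathcal R$ is holomorphic and polynomially bounded to the right of a curve $\operatorname{Re}\lambda=-c'\langle\omega\rangle^{-r}$, with $c'\le1$. For large $\ell$, the function $(\lambda+2)^{-\ell}\mathcal R(\lambda)$ is the Laplace transform of a causal kernel.

Move the inversion contour to this curve, and use $e^{-c't\langle\omega\rangle^{-r}}\le C_j\langle t\rangle^{-j}\langle\omega\rangle^{rj}$. The kernel is then $O(\langle t\rangle^{-j})$, provided that $\ell$ is large in terms of $j$.

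The error $z$ is the convolution of this kernel with $(\partial_t+2)^\ell q$. To justify this at time $t$, cut $z$ off smoothly after $t$, take Laplace transforms, and use causality. Together with (B.2) and (C.1), this shows that for each $j\ge0$ there exists $\ell_j$, independent of $k$, such that

$$
(\mathcal E_i+\mathcal N_{i+1})(t)\le C\langle t\rangle^{-j}[d]_k+C\int_0^t\langle t-t'\rangle^{-j}\mathcal L_k\mathcal E_k\,dt'\qquad(i\le k-\ell_j).\tag{C.2}
$$

**2. Each derivative costs one power of time.** Fix $j=\ell_0+2$. Choose $k_*$ such that $k-\ell_0-\ell_j\ge\max(5,\lfloor k/2\rfloor+3)$ for all $k\ge k_*$. Take $k\ge k_*$ and suppose that

$$
\mathcal L_k(t)\le M\langle t\rangle^{-j}\quad\text{on }[0,t_1),\qquad t_1\le t_*.\tag{C.3}
$$

Let $\mathcal E_i^*(t)=\sup_{[0,t]}\mathcal E_i$. For $5\le i\le k$, inequality (B.3) gives

$$
\mathcal E_i^*(t)\le C\big(\langle t\rangle\mathcal E_{i-1}^*(t)+[d]_k\big)+C\int_0^t\mathcal L_k\mathcal E_i^*\,dt'.
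$$

Since $\mathcal L_k$ is integrable, Gronwall's inequality removes the last term. Iterating $\ell_0$ times yields

$$
\mathcal E_k^*(t)\le C\langle t\rangle^{\ell_0}\big(\mathcal E_{k-\ell_0}^*(t)+[d]_k\big).
$$

**3. Closing the estimates.** Insert this bound in (C.2) with decay exponent zero:

$$
\mathcal E^*_{k-\ell_0}(t)\le C[d]_k+C\int_0^t\langle t'\rangle^{-2}\big(\mathcal E^*_{k-\ell_0}+[d]_k\big)\,dt'.
$$

Hence $\mathcal E^*_{k-\ell_0}\le C[d]_k$. Now apply (C.2) with exponent $j$ and with $k-\ell_0$ in place of $k$. Its source is at most $C[d]_k\langle t\rangle^{-j}$, and convolution with $\langle t\rangle^{-j}$ preserves this rate because $j\ge2$. By the choice of $k_*$, assumption (C.3) therefore implies

$$
\mathcal L_{k+1}(t)+\mathcal N_5(t)\le C(k,M)\,[d]_k\,\langle t\rangle^{-j}\quad\text{on }[0,t_1).\tag{C.4}
$$

Take $k=k_*$, $M=1$, and $C(k_*,1)[d]_{k_*}\le\frac12\min(1,\eta_0)$. By continuity, (C.3) holds up to $t_*$. Lemma 17 then gives $t_*=\infty$, and (C.4) gives the required bound on $\mathcal N_5$.

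Induction on $k$ in (C.4), which needs no further smallness, shows that every $\mathcal E_k$ is $O(t^{-j})$. The source in (C.2) is then $O(t^{-2j})$, so (C.2) with a larger exponent doubles the decay rate. Repeating this step gives decay faster than every power.

All constants depend only on $m,L,g,\rho$, on $c,r$, on bounds for $a$, $1/(a\cdot e_z)$ and the derivatives of $f,h$, and on the bound for $\mathcal R$. The latter is uniform on compact families, by Appendix A for large $|\lambda|$ and by continuity for bounded $|\lambda|$. This proves the uniformity claim.

### C.2 Instability

By Lemma 15, the largest real part $\sigma>0$ of the roots is attained, say at $\lambda_0$. Choose a real vector outside the range of $\mathcal M(\lambda_0)$. Let $d_c=0$, and let $(d_v,d_\xi)$ be that vector times a bump function whose Laplace transform is nonzero at $\lambda_0$. The transform of the linear response $z_{\rm lin}$ then has a pole at $\lambda_0$.

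Shifting the inversion contour gives

$$
z_{\rm lin}(t)=e^{\sigma t}\sum_{i\le i_0}t^iP_i(t)+O(e^{\sigma't}),\qquad\sigma'<\sigma,
$$

where the $P_i$ are trigonometric polynomials and $P_{i_0}\ne0$. With $G(t)=\langle t\rangle^{i_0}e^{\sigma t}$, all time derivatives of $z_{\rm lin}$ are $O(G)$. The $(\tilde n,\tilde\xi)$ part of $P_{i_0}$ is nonzero, since it determines the $\tilde x$ part. Hence, for large $t$, the linear response satisfies $\mathcal N_0\ge cG(t)$ somewhere in $[t-1,t]$.

Let $z$ be the nonlinear response to $\varepsilon d$. Repeat Step 1 of C.1 on the line $\operatorname{Re}\lambda=3\sigma/2$, for $z-\varepsilon z_{\rm lin}$. For a fixed, sufficiently large $k$, and as long as $\mathcal E_k\le1$, this gives

$$
\max_{i\le5}\big\|(z-\varepsilon z_{\rm lin})^{(i)}(t)\big\|_\infty\le C\int_0^te^{3\sigma(t-t')/2}\mathcal E_k^2\,dt'\le CH_k(t)^2G(t)^2,\tag{C.5}
$$

where $H_i(t)=\sup_{[0,t]}\mathcal E_i/G$.

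Divide (B.3) by $G(t)^2$, and use $\int_0^tG^2\le CG(t)^2$. As long as $\mathcal E_k$ stays below a small fixed constant, the term containing $\mathcal L_i$ is absorbed, and $H_i\le C(H_{i-1}+\varepsilon)$ for $5\le i\le k$. By (B.2) and (C.5), $H_4\le C\varepsilon+CH_k^2G$. Therefore

$$
H_k\le C_1\varepsilon+C_1H_k^2G .
$$

Fix a small $\eta_1>0$ and define $t_\varepsilon$ by $\varepsilon G(t_\varepsilon)=\eta_1$. By continuity and Lemma 17, the response exists up to $t_\varepsilon$ and satisfies $H_k\le2C_1\varepsilon$ there. Since $t_\varepsilon\to\infty$ as $\varepsilon\to0$, inequality (C.5) gives

$$
\mathcal N_0\ge c\eta_1-C\eta_1^2\ge c\eta_1/2
$$

at some time in $[t_\varepsilon-1,t_\varepsilon]$, for all sufficiently small $\varepsilon$. The equilibrium is therefore unstable. □
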